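# INCREMENTAL EXPECTATION-MAXIMIZATION AFTER THE INITIAL PASS: HOW MANY E STEPS FOR AN ε-STATIONARY POINT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gach, Fort and Moulines proved that, after one pass over $n$ examples, Fast Incremental Expectation Maximization (FIEM) reaches an $\epsilon$-stationary point in $O(n^{2/3}\epsilon^{-1})$ or $O(n^{1/2}\epsilon^{-3/2})$ iterations. Here $\epsilon$ is relative to the initial gap of the objective. We determine how far any algorithm can improve these bounds. Take their assumptions, an M step with bounded condition number, Lipschitz constants $L_1,\dots,L_n\ge2$, and $\epsilon$ below a universal constant. Over all dimensions and all values of the gap, the minimax number of further E steps is of order

$$\sum_{i=1}^n\min\Big\{\frac1\epsilon,\ \frac1\epsilon\sqrt{\frac{L_i}{n}},\ \frac{L_i}{n\epsilon^2}\Big\}.$$

The upper bound is attained by an incremental EM algorithm with unit step size. The lower bound holds for all randomized algorithms, on models with a Gaussian latent variable whose M step is the identity. It still holds if an E step also returns the exact likelihood and the posterior cumulants up to any fixed order.

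**Index Terms**— Large Scale Learning, Non convex optimization, Incremental Expectation Maximization, Variance Reduction, Oracle Complexity, Lower Bounds.

## 1. INTRODUCTION

In a curved exponential family, the Expectation Maximization (EM) algorithm [1] averages $n$ conditional expectations and maps this average to a new parameter. We call the computation of one of these expectations an *E step*. Incremental EM [2] and online EM [3] use few E steps per iteration, and sEM-VR [4] and FIEM [5] add a control variate.

FIEM first computes one expectation per example. Gach, Fort and Moulines [6, 7] count the iterations that follow this initial pass. They obtain the bounds $n^{2/3}\epsilon^{-1}$ and $n^{1/2}\epsilon^{-3/2}$; the second is the smaller one when the run is shorter than a pass. Their analysis gives each example a Lipschitz constant $L_i$ and depends on the quadratic mean $L$ of these constants. With a well conditioned M step, SPIDER-EM [8] needs $O(\sqrt n\,L/\epsilon)$ further E steps. See [9] for a related result on differences of convex functions.

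For general smooth finite sums, recursive gradient estimators [10, 11, 12] have the same complexity, and importance sampling replaces $L$ by the arithmetic mean of the $L_i$ [13]. Peng, Tang and Jia [14] proved that $n+\sqrt n\,L/\epsilon$ is optimal when all the $L_i$ are equal.

That lower bound does not settle the case of EM. A conditional expectation is the gradient of a log-Laplace transform, which is convex and real analytic. We show that convexity reduces the dependence on $L$ to $\sqrt L$. Analyticity excludes the locally constant functions on which the usual lower bounds are built. We know of no published oracle lower bound within the models of [6].

Our contribution is a pair of matching bounds, under the conditions given in the abstract. They cover runs shorter and longer than a pass, and unequal constants $L_i$. When $L_i=L\ge2$ for all $i$, the complexity is of order

$$\min\{\,n/\epsilon,\ \sqrt{nL}/\epsilon,\ L/\epsilon^2\,\}.$$

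Some features of this formula have analogues elsewhere. The geometric mean of an upper and a lower curvature appears in [15] for convex sums of non convex functions. Unequal constants are studied in [16] for strongly convex sums. The exponent in $\epsilon^{-2}$ appears in [17] for stochastic gradients whose variance grows with the distance to the initial point.

Section 2 describes the models and the algorithm. Section 3 states and discusses the bounds, which are proved in Sections 4 and 5.

## 2. INCREMENTAL EM ALGORITHMS

We use the framework of [6], and write $[[n]]=\{1,\dots,n\}$. The objective is

$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad \mathcal L_i(\theta)=-\log\int_{\mathsf Z}h_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)}\mu(\mathrm dz).\tag{1}$$

**A1** *The parameter ranges over an open set $\Theta\subseteq\mathbb R^d$, and $\mu$ is $\sigma$-finite. The functions in (1) are measurable, $h_i\ge0$, and $s_i,\phi$ take values in $\mathbb R^q$. Each $\mathcal L_i$ is finite on $\Theta$.*

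**A2** *Under the probability proportional to the integrand of (1), $s_i$ has a mean $\bar s_i(\theta)$. For each $s\in\mathbb R^q$, the function $\psi+\mathsf R-\langle s,\phi\rangle$ has exactly one minimizer $\mathsf T(s)$.*

**A3** *The maps $\phi,\psi,\mathsf R,\mathsf T$ are $C^1$. The Jacobian $B(s)$ of $\phi\circ\mathsf T$ is symmetric, with spectrum in a fixed interval $[v_{\min},v_{\max}]\subset(0,\infty)$. The map $g_i=\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, with $L_i>0$. With $h(s)=n^{-1}\sum_ig_i(s)-s$, the map $s\mapsto B(s)h(s)$ is $L_{\dot V}$-Lipschitz.*

The roots of $h$ are the fixed points of EM. Given an initial statistic $\widehat S^0$, set

$$V=F\circ\mathsf T,\qquad\Delta=V(\widehat S^0)-\inf V,\qquad\kappa=v_{\max}/v_{\min}.$$

We always assume $\Delta<\infty$. A random point $\widehat S$ is *$\epsilon$-stationary* if

$$\mathsf E_1:=\mathbb E\|h(\widehat S)\|^2\le\epsilon\,\Delta/v_{\min}.$$

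The guarantees of [6, 8] are of this type: they are proportional to $\Delta$ and do not involve the dimension.

### 2.1. Algorithms and their cost

An algorithm knows $\phi,\psi,\mathsf R,\mathsf T$, the constants of A3 and $\widehat S^0$. It receives $g_1(\widehat S^0),\dots,g_n(\widehat S^0)$ for free. It then chooses pairs $(i,\theta)$ one at a time and receives $\bar s_i(\theta)$, at unit cost. Its queries, its decision to stop and its output are measurable functions of the past answers and of an independent random seed.

This class contains FIEM with any step sizes and any stopping rule. It also contains the variant FIEM-coeff of [6], provided the E steps used to compute its coefficient are counted.

### 2.2. A corrected incremental EM algorithm

FIEM uses two independent draws. The first refreshes a table of statistics, and the second corrects the current step. In Algorithm 1 the second draw corrects the table itself. Each entry is then a recursive estimator with random restarts, as in [10, 12], with its own restart rate.

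> **Algorithm 1: Corrected incremental EM**
>
> **Data:** $K_{\max}\ge1$, $\widehat S^0\in\mathbb R^q$, $p_1,\dots,p_n\in(0,1]$.
>
> Set $\mathsf S_{0,i}=g_i(\widehat S^0)$ for $i\in[[n]]$. For $k=0,\dots,K_{\max}-1$:
>
> 1. Set $\widehat S^{k+1}=n^{-1}\sum_i\mathsf S_{k,i}$.
> 2. Draw sets $\mathcal I_{k+1},\mathcal J_{k+1}\subseteq[[n]]$. Each contains $i$ with probability $p_i$, and all these choices are independent.
> 3. For $i\in\mathcal I_{k+1}$, set $\mathsf S_{k+1,i}=g_i(\widehat S^{k+1})$.
> 4. For $i\in\mathcal J_{k+1}\setminus\mathcal I_{k+1}$, set $\mathsf S_{k+1,i}=\mathsf S_{k,i}+p_i^{-1}\{g_i(\widehat S^{k+1})-g_i(\widehat S^k)\}$.
> 5. For the other indices, set $\mathsf S_{k+1,i}=\mathsf S_{k,i}$.
>
> **Result:** $\widehat S^K$, where $K$ is uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the run.

### 2.3. Gaussian location models

In a *Gaussian location model*, the latent variables are $Z_i\sim\mathcal N(\theta,\mathrm I_q)$, the observation $y_i$ has a conditional law $p(\cdot\mid Z_i)$ that does not depend on $\theta$, and there is no penalty. Let $\varphi$ be the standard normal density. This is (1) with

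$$s_i(z)=z,\quad\phi(\theta)=\theta,\quad\psi(\theta)=\|\theta\|^2/2,\quad\mathsf R=0,\quad h_i(z)=p(y_i\mid z)\varphi(z).$$

Then $\mathsf T(s)=s$, $v_{\min}=v_{\max}=1$ and $h=-\nabla F$.

For these models, an *E step of order $\nu\ge1$* returns the $\nu$-jet of $\mathcal L_i$ at $\theta$, that is, its derivatives of orders $0$ to $\nu$. This amounts to the likelihood of $y_i$ and the posterior cumulants of $Z_i$ up to order $\nu$. The first cumulant is $\bar s_i(\theta)$.

## 3. MATCHING NON ASYMPTOTIC BOUNDS

For $\mathbf L=(L_1,\dots,L_n)$, define

$$\mathcal K_\epsilon(\mathbf L)=\sum_{i=1}^n\min\Big\{\frac1\epsilon,\ \frac1\epsilon\sqrt{\frac{L_i}n},\ \frac{L_i}{n\epsilon^2}\Big\}.$$

**Proposition 1** *Assume A1 to A3. Run Algorithm 1 with*

$$p_i=\min\{1,\sqrt{\alpha_i},K_{\max}\alpha_i\},\qquad\alpha_i=4\kappa L_i/n.$$

*Then*

$$\mathsf E_1\le\frac{5\Delta}{v_{\min}K_{\max}},\qquad\mathbb E\Big\|\frac1n\sum_i\{\mathsf S_{K,i}-g_i(\widehat S^K)\}\Big\|^2\le\frac{\Delta}{v_{\max}K_{\max}}.$$

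*For $\epsilon\in(0,1]$ and $K_{\max}=\lceil5/\epsilon\rceil$, the output is $\epsilon$-stationary and the expected cost is at most $432\,\mathcal K_\epsilon(\kappa\mathbf L)$.*

The constant $L_{\dot V}$ does not appear, and the number of M steps does not depend on $n$ or $\mathbf L$.

**Proposition 2** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $n,\nu\ge1$, $L_1,\dots,L_n\ge2$ and $\epsilon\in(0,\epsilon_0]$. There exist a dimension $q$ and a family of Gaussian location models on $\mathbb R^q$, started at $\widehat S^0=0$, such that:*

*(i) each model satisfies A1 to A3 with constants $L_1,\dots,L_n$ and $L_{\dot V}=1$, and has $0<\Delta<\infty$;*

*(ii) if an algorithm has expected cost at most $c\,\mathcal K_\epsilon(\mathbf L)$ on each model, then on at least one of them*

$$\mathbb P\big(\|h(\widehat S)\|^2\ge4\epsilon\Delta\big)\ge1/2.$$

*Statement (ii) holds even if all E steps, including the free ones, are of order $\nu$.*

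Since $\mathcal K_\epsilon(\kappa\mathbf L)\le\kappa\,\mathcal K_\epsilon(\mathbf L)$, the two propositions give the minimax cost.

**Corollary 3** *Let $L_1,\dots,L_n\ge2$, $\epsilon\le\epsilon_0$ and $\kappa_0\ge1$. Consider all models that satisfy A1 to A3 with these $L_i$ and with $\kappa\le\kappa_0$. The smallest worst-case expected cost of an algorithm whose output is $\epsilon$-stationary on all of them lies between $c\,\mathcal K_\epsilon(\mathbf L)$ and $432\,\kappa_0\,\mathcal K_\epsilon(\mathbf L)$.*

In the following comments, $\kappa_0$ is fixed.

*Dependence on $n$ and $\epsilon$.* For a fixed common value $L_i=L\ge2$, the cost is of order $\min\{\sqrt n/\epsilon,\epsilon^{-2}\}$. Hence a guarantee $O(n^a\epsilon^{-b})$ with $a\ge0$ is achievable if and only if

$$b\ge1\quad\text{and}\quad2a+b\ge2.$$

For necessity, take $n=1$ and then $n=\lceil\epsilon^{-2}\rceil$. For sufficiency, bound the minimum by a weighted geometric mean. Thus $n^{2/3}\epsilon^{-1}$ can be improved to $n^{1/2}\epsilon^{-1}$, as in [8], and $n^{1/2}\epsilon^{-3/2}$ to $n^{1/4}\epsilon^{-3/2}$. Neither exponent of $n$ can be lowered further. As for the title of [6], the best accuracy that order $\sqrt n$ E steps can guarantee is of order $n^{-1/4}$.

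*Dependence on the Lipschitz constants.* For equal constants, the guarantee $\sqrt n\,L/\epsilon$ improves by a factor of order at least $\sqrt L$. When $L\ge n$, the cost $n/\epsilon$ of batch EM is optimal. Unequal constants can also give a large gain. Suppose that $\sqrt n$ examples have $L_i=n$ and the others have $L_i=2$. Then $\mathcal K_\epsilon\le3\sqrt n/\epsilon$, whereas the bounds based on the quadratic and arithmetic means are of order $n^{5/4}/\epsilon$ and $n/\epsilon$.

*Scope.* The dimension and the gap of the hard models depend on $n,\mathbf L,\epsilon,\nu$, and are large. We claim no lower bound when either is fixed in advance. We also do not claim that the dependence on $\kappa$ is optimal. Some lower limit on the $L_i$ is necessary, since the EM map is a contraction when their mean is below one.

## 4. PROOF OF PROPOSITION 1

We write EM in terms of Bregman divergences, as in [21]. The divergences of the log-Laplace transforms will absorb the variance of the table.

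By A3, $\eta=\phi\circ\mathsf T$ is the gradient of a strongly convex function. It is therefore a $C^1$ diffeomorphism of $\mathbb R^q$ with a $v_{\min}^{-1}$-Lipschitz inverse. By A1, the convex function

$$A_i(x)=\log\int h_i\,e^{\langle s_i,x\rangle}\mathrm d\mu$$

is finite on $\mathbb R^q$, hence smooth. We have $\nabla A_i\circ\eta=g_i$, so $\nabla A_i$ is $(L_i/v_{\min})$-Lipschitz.

Define $\Psi$ by $\Psi\circ\eta=(\psi+\mathsf R)\circ\mathsf T$. By A2, $\eta(s)$ minimizes $\Psi-\langle s,\cdot\rangle$. Hence $\nabla\Psi(\eta(s))=s$ and $\nabla^2\Psi(\eta(s))=B(s)^{-1}$. Finally, $V=(\Psi-n^{-1}\sum_iA_i)\circ\eta$.

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. If $f$ is convex with an $\ell$-Lipschitz gradient, then [22, Theorem 2.1.5]

$$D_f(x,y)\ge\|\nabla f(x)-\nabla f(y)\|^2/(2\ell).\tag{2}$$

Set $\eta_k=\eta(\widehat S^k)$ and

$$e_{k,i}=\mathsf S_{k,i}-g_i(\widehat S^k),\qquad e_k=\frac1n\sum_ie_{k,i},\qquad d_{k,i}=g_i(\widehat S^{k+1})-g_i(\widehat S^k).$$

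All these variables take finitely many values. Step 1 of the algorithm gives

$$V(\widehat S^{k+1})-V(\widehat S^k)=\langle e_k,\eta_{k+1}-\eta_k\rangle-D_\Psi(\eta_k,\eta_{k+1})-\frac1n\sum_iD_{A_i}(\eta_{k+1},\eta_k).$$

Since $\Psi$ is $v_{\max}^{-1}$-strongly convex, the scalar product is at most $v_{\max}\|e_k\|^2+D_\Psi(\eta_k,\eta_{k+1})/2$. Applying (2) to $\Psi$ and to each $A_i$ yields

$$V(\widehat S^{k+1})-V(\widehat S^k)\le v_{\max}\|e_k\|^2-\frac{v_{\min}}4\|\widehat S^{k+1}-\widehat S^k\|^2-\frac{v_{\min}}{2n}\sum_i\frac{\|d_{k,i}\|^2}{L_i}.\tag{3}$$

The errors satisfy $e_{0,i}=0$ and

$$e_{k+1,i}=\mathbf 1_{i\notin\mathcal I_{k+1}}\big\{e_{k,i}+(p_i^{-1}\mathbf 1_{i\in\mathcal J_{k+1}}-1)\,d_{k,i}\big\}.$$

Both $e_{k,i}$ and $d_{k,i}$ are determined before $\mathcal I_{k+1},\mathcal J_{k+1}$ are drawn. Given the past, the $e_{k+1,i}$ are therefore independent, with means $(1-p_i)e_{k,i}$. By induction, $\mathbb E\langle e_{k,i},e_{k,j}\rangle=0$ for $i\ne j$. Moreover,

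$$\mathbb E\|e_{k+1,i}\|^2=(1-p_i)\Big(\mathbb E\|e_{k,i}\|^2+\frac{1-p_i}{p_i}\,\mathbb E\|d_{k,i}\|^2\Big).$$

With sums over $0\le k<K_{\max}$, this implies

$$\sum_k\mathbb E\|e_{k,i}\|^2\le\frac{1-p_i}{p_i}\min\{K_{\max},p_i^{-1}\}\sum_k\mathbb E\|d_{k,i}\|^2\le\frac1{\alpha_i}\sum_k\mathbb E\|d_{k,i}\|^2.$$

The last inequality holds for each of the three possible values of $p_i$. Consequently

$$2v_{\max}\sum_k\mathbb E\|e_k\|^2\le\frac{v_{\min}}{2n}\sum_{k,i}\frac{\mathbb E\|d_{k,i}\|^2}{L_i}.$$

Summing (3) now gives

$$\sum_k\Big(v_{\max}\mathbb E\|e_k\|^2+\frac{v_{\min}}4\mathbb E\|\widehat S^{k+1}-\widehat S^k\|^2\Big)\le\Delta.$$

Since $h(\widehat S^k)=\widehat S^{k+1}-\widehat S^k-e_k$, we have $\|h(\widehat S^k)\|^2\le\frac54\|\widehat S^{k+1}-\widehat S^k\|^2+5\|e_k\|^2$. Both error bounds follow.

The expected cost is at most $3K_{\max}\sum_ip_i$. When $K_{\max}\le6/\epsilon$, this is at most $432\,\mathcal K_\epsilon(\kappa\mathbf L)$. ∎

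## 5. PROOF OF PROPOSITION 2

Sections 5.1 to 5.3 build a hard problem from smooth convex functions. Sections 5.4 to 5.6 turn these functions into log-Laplace transforms, in such a way that exact answers reveal almost nothing more.

Flat gates, hidden random directions and bounded radial maps come from [19]; see [20, 14] for their use in finite sums. A coordinate that must travel a long distance is used in [17, 18]. Here this coordinate serves as a common clock, along which the examples change their hidden directions at different rates.

The letter $C$ denotes universal constants, which may change from line to line.

### 5.1. Grouping the examples

Fix an integer $N\ge1$, later chosen of order $1/\epsilon$. Put $\mathsf k(\ell)=\min\{N,N\sqrt\ell,N^2\ell\}$, so that $\mathcal K_{1/N}(\mathbf L)=\sum_i\mathsf k(L_i/n)$.

Give example $i$ the mass $L_i/n$. An example of mass at least $N^{-2}$ forms a group by itself. Pack the others greedily into groups of mass in $[N^{-2},2N^{-2})$, leaving a remainder of mass below $N^{-2}$. The total mass is at least $2$, so there is at least one group. For the group $\mathcal G_j$, of mass $\ell_j$, set

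$$N_j=\lfloor\mathsf k(\ell_j)\rfloor\ge1,\qquad M=\sum_jN_j,\qquad r_j=N/N_j,\qquad w_j=N_j/M.$$

Group $j$ contributes at most $2N_j$ to $\mathcal K_{1/N}$, and the remainder contributes at most $1$. Thus

$$\mathcal K_{1/N}(\mathbf L)\le3M.\tag{4}$$

The function $\mathsf k$ is nondecreasing, $\mathsf k(\ell)/\ell$ is nonincreasing, and all masses are at least $2/n$. Hence $N_j\le(n\ell_j/2)\,\mathsf k(2/n)\le\ell_j\mathcal K_{1/N}/2$. Altogether,

$$\sum_jw_j=1,\qquad r_jw_j=N/M,\qquad r_j\ge1,\qquad\max\{w_j,r_j^{-2}\}\le2\ell_j.\tag{5}$$

### 5.2. A function with a clock

Fix a nondecreasing $C^\infty$ function $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\chi(t)=\sigma(t+1)-\sigma(t),\qquad\bar\chi(t)=\int_{-\infty}^t\chi,\qquad\omega(t)=\sigma(t+2)-\sigma(t-1),$$

$$a(t)=\sigma(4t-1),\qquad b(t)=\sigma(8t-1).$$

These functions take values in $[0,1]$, and:

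- $\chi$ vanishes outside $(-1,1)$, and its integer translates sum to one;
- $\omega$ vanishes outside $(-2,2)$ and equals one on $[-1,1]$;
- $a$ rises from $0$ to $1$ on $[1/4,1/2]$, and $b$ does so on $[1/8,1/4]$.

For a vector $u$ and $r\ge1$, let

$$\zeta_u^r(y)=\langle u,y\rangle\,(1+\|y\|^2/r^2)^{-1/2}=r\,\zeta^1_u(y/r).$$

For $\|u\|=1$, we have $|\zeta_u^r(y)|\le\min\{r,\|y\|\}$, $\|\nabla\zeta_u^r\|\le1$ and $\|\nabla^2\zeta_u^1\|\le6$.

**Lemma 4** *Let $\|u\|=1$, $r\ge1$, $\lambda\ge8$ and $\lambda'\ge0$. If $\zeta_u^1(y)\le1/2$, then*

$$\|y-\lambda\nabla\zeta_u^r(y)-\lambda'\nabla\zeta_u^1(y)\|\ge1/4.$$

*Proof.* Put $\Lambda=(1+\|y\|^2)^{1/2}$, $v=y/\Lambda$ and $z=\langle u,v\rangle\le1/2$. Then $\nabla\zeta_u^r(y)=(u-\alpha zv)/\Lambda_r$, where

$$\Lambda_r=(1+\|y\|^2/r^2)^{1/2}\le\Lambda,\qquad\alpha=\Lambda^2/(r^2+\|y\|^2)\in(0,1].$$

We have $\langle u-\alpha zv,u-v\rangle=1-z-\alpha z(z-\|v\|^2)$. If $z\ge0$, this is at least $1-z-z^2\ge1/4$. If $z<0$, it is at least $1-z^2\ge\Lambda^{-2}$. So for every $r\ge1$, the number $\langle\nabla\zeta_u^r(y),u-v\rangle$ is nonnegative, and it is at least $1/8$ when $\Lambda\le2$.

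Next, $\langle-y,u-v\rangle=\Lambda(\|v\|^2-z)$. This is at least $1/2$ when $\Lambda\ge2$. It is at least $-1/2$ when $\Lambda\le2$, because $z\le\|v\|$. In both cases,

$$\langle\lambda\nabla\zeta_u^r(y)+\lambda'\nabla\zeta_u^1(y)-y,\ u-v\rangle\ge1/2.$$

Since $\|u-v\|\le2$, the lemma follows. ∎

A point $x\in\mathbb R^q$ consists of:

- a *clock* $t\in\mathbb R$;
- *flags* $x_k\in\mathbb R^{d_0}$, for $3N<k\le4N$;
- *blocks* $y_{jm}\in\mathbb R^{d_0}$, for each group $j$ and $3N_j\le m\le4N_j$.

Each flag and each block has a hidden unit vector, $u_k$ or $u_{jm}$, in $\{\pm d_0^{-1/2}\}^{d_0}$. Write $u$ for the collection of these vectors.

Set $Y_{jm}=y_{jm}/(r_j\sqrt{w_j})$. Put $\xi_k=\zeta^1_{u_k}(x_k)$ for $3N<k\le4N$, and $\xi_k=1$ for $-N\le k\le3N$. Sums involving $\xi_k$ run over $-N\le k\le4N$. Define

$$\begin{aligned}
f_j&=8w_jr_j\sum_m\omega(t/r_j-m)\,\zeta^{r_j}_{u_{jm}}(Y_{jm}),\\
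\pi&=\sum_jw_j\sum_m\chi(t/r_j-m)\,a\big(\zeta^1_{u_{jm}}(Y_{jm})\big),\\
W&=8\,a(\pi)\Big(\sum_k\omega(t-k)\,b(\xi_k)\Big)\Big(\sum_k\omega(t-k)(1+\xi_k)\Big),\\
U&=\sum_ka(\xi_k)\,\bar\chi(t-k),\\
Q&=\frac{C_0t^2}{2N}+\frac12\sum_{k=3N+1}^{4N}\|x_k\|^2+\frac12\sum_{j,m}\frac{\|y_{jm}\|^2}{r_j},\\
H&=Q-5C_0U-W-\sum_jf_j.
\end{aligned}$$

The term $f_j$ aligns the current blocks of group $j$ with their hidden vectors. The function $\pi$ measures the aligned weight. When $\pi$ is large, $W$ aligns the flags near the clock, and $U$ then moves the clock forward.

Finally, let $Q_j=\frac12\big(w_jt^2+r_j^{-2}\sum_m\|y_{jm}\|^2\big)$. By (5),

$$\nabla^2Q_j\preceq2\ell_j\mathrm I,\qquad\sum_j\nabla^2Q_j\preceq\mathrm I.\tag{6}$$

**Lemma 5** *For a suitable universal constant $C_0\ge1$:*

*(i) $H(0)\le0$ and $H\ge-CN$. The function $Q-H$ and its gradient are bounded.*

*(ii) $-C\nabla^2Q_j\preceq\nabla^2f_j\preceq C\nabla^2Q_j$ and $\|\nabla^2H\|\le C$.*

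*(iii) If $\|\nabla H(x)\|\le1/8$, then $\xi_{4N}>1/4$.*

*Proof.* (i) At $x=0$, the terms $Q$, $W$ and $f_j$ vanish, and $U\ge0$. Everywhere, $U\le5N+1$ and $W\le C$. The contribution of block $(j,m)$ to $Q-f_j$ is at least

$$r_jw_j\big(\|Y_{jm}\|^2/2-8\|Y_{jm}\|\big)\ge-32N/M,$$

and there are at most $2M$ blocks. The last assertion follows from the bounds on $\zeta_u^r$.

(ii) Locally, a sum weighted by translates of $\chi$ or $\omega$ has at most five nonzero terms. Let $e$ be a direction, with clock component $e_t$ and with component $e_j$ on the blocks of group $j$. Since

$$f_j=8w_jr_j^2\sum_m\omega(t/r_j-m)\,\zeta^1_{u_{jm}}\Big(\frac{y_{jm}}{r_j^2\sqrt{w_j}}\Big),$$

we get $|\nabla^2f_j[e,e]|\le C(w_je_t^2+r_j^{-2}\|e_j\|^2)$. In the same way, using $r_j\ge1$,

$$|\langle\nabla\pi,e\rangle|\le C\sum_j\big(w_j|e_t|+\sqrt{w_j}\|e_j\|\big)\le C\|e\|,$$

$$|\nabla^2\pi[e,e]|\le C\sum_j\big(w_je_t^2+\|e_j\|^2\big)\le C\|e\|^2.$$

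So the three factors of $W$ and their first two derivatives are bounded by $C$, independently of $C_0$. The Hessian of $U$ is block diagonal in the flags, and derivatives in $t$ involve at most two flags. Hence $\|\nabla^2U\|\le C$. With (6), this bounds $\nabla^2H$.

(iii) We have $\nabla_{y_{jm}}H=\sqrt{w_j}\,\Gamma_{jm}$, where

$$\Gamma_{jm}=Y_{jm}-8\,\omega(t/r_j-m)\nabla\zeta^{r_j}_{u_{jm}}(Y_{jm})-\lambda_{jm}\nabla\zeta^1_{u_{jm}}(Y_{jm}).$$

The coefficient $\lambda_{jm}$ comes from $W$ and lies in $[0,C]$. The hypothesis gives

$$\sum_{j,m}w_j\|\Gamma_{jm}\|^2\le1/64.\tag{7}$$

Also $\|Y_{jm}\|\le\|\Gamma_{jm}\|+C$. By (7) and the Cauchy–Schwarz inequality,

$$|\partial_tW|+\sum_j|\partial_tf_j|\le C+C\sum_jw_j\sum_{m:\,|t/r_j-m|<2}\|Y_{jm}\|\le C_1,$$

where $C_1$ is universal and does not depend on $C_0$. Choose $C_0=C_1+1$. Then $|\partial_tH|\le1/8$ forces

$$|t/N-5\,\partial_tU|<1,\qquad\text{where }\ \partial_tU=\sum_ka(\xi_k)\chi(t-k)\in[0,1].\tag{8}$$

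This excludes $t\le-N$. It also excludes $t\in[-N,3N]$, where $\partial_tU=1$. So $t>3N$, and (8) gives $\partial_tU>0$. If $t\ge4N$, it follows that $a(\xi_{4N})>0$, which is the claim.

It remains to exclude $t\in[k,k+1]\subseteq[3N,4N]$. In that case $\sum_m\chi(t/r_j-m)=1$ for every $j$. If $\chi(t/r_j-m)>0$, then $\omega(t/r_j-m)=1$, and Lemma 4 gives

$$1-a\big(\zeta^1_{u_{jm}}(Y_{jm})\big)\le16\|\Gamma_{jm}\|^2.$$

By (7), $\pi\ge3/4$, so $a(\pi)=1$. Since $\partial_tU>0$, one of $\xi_k,\xi_{k+1}$ exceeds $1/4$. Hence $\sum_l\omega(t-l)b(\xi_l)\ge1$.

Both $U$ and the two sums in $W$ are nonnegative and nondecreasing in each $\xi_l$. For $l\in\{k,k+1\}$ with $l>3N$, we therefore have $\nabla_{x_l}H=x_l-\lambda_l\nabla\zeta^1_{u_l}(x_l)$ with $\lambda_l\ge8$. Lemma 4 gives $\xi_l>1/2$. Thus $\partial_tU=1$ and $t/N-5\,\partial_tU\le-1$, contradicting (8). ∎

### 5.3. Convex components and their query complexity

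By Lemma 5(ii), there is a universal $\delta\in(0,1]$ such that

$$\pm\delta\nabla^2f_j\preceq\nabla^2Q_j/16,\qquad\delta\|\nabla^2H\|\le1/8,\qquad\delta\|\nabla^2Q\|\le1/8.$$

Set

$$P_j=\delta f_j+\frac{Q_j}{16},\qquad P_0=\frac{\|x\|^2}2-\delta H-\sum_{j\ge1}P_j.$$

The $f_j$ cancel in $P_0$, so $P_0$ depends on $u$ only through $U$ and $W$. By (6), $0\preceq\nabla^2P_j\preceq\ell_j\mathrm I/4$, and the spectrum of $\nabla^2P_0$ lies in $[3/4,9/8]$.

Define $A_i=P_0+(L_i/\ell_j)P_j$ for $i\in\mathcal G_j$, and $A_i=P_0$ for the remaining examples. Since $L_i\ge2$,

$$\tfrac34\mathrm I\preceq\nabla^2A_i\preceq\big(L_i-\tfrac38\big)\mathrm I,\qquad\frac{\|x\|^2}2-\frac1n\sum_iA_i=\delta H.\tag{9}$$

In a neighborhood of $0$, no $A_i$ depends on $u$. Put $K_0=\lfloor M/480\rfloor$.

**Lemma 6** *Let the hidden vectors be independent and uniform, and let $d_0$ be large enough. Suppose that a randomized algorithm makes at most $K_0$ queries $(i,x)$, each answered by the $\nu$-jet of $A_i$ at $x$. Then its output $\hat x$ satisfies $\|\nabla H(\hat x)\|>1/8$ with probability at least $7/8$.*

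*Proof.* Fix the seed. We run the algorithm against a simulator that reveals the hidden vectors progressively. Let $k^\star$ be the largest revealed flag index, with $k^\star=3N$ at the start. Let $\mathsf w(t)$ be the sum of the $w_j$ over the groups having a revealed block $(j,m)$ with $|t/r_j-m|\le1$. On a query $(i,x)$ with clock $t$, the simulator proceeds as follows.

1. If $i\in\mathcal G_j$, it reveals the blocks $(j,m)$ with $|t/r_j-m|\le2$. There are at most five.
2. If $\mathsf w(t)>1/4$ and $t\le k^\star+2$, it reveals all flags $k\le t+2$.
3. It returns the jet of $A_i$ computed with the unrevealed vectors replaced by $0$.

Let $\mathcal E$ be the following event. At each query point and at the output, every hidden vector $u'$ not yet revealed satisfies $|\langle u',x'\rangle|\le\|x'\|/10$, where $x'$ is the corresponding component of the point. Given the simulated past, the unrevealed vectors are still uniform. By Hoeffding's inequality, each condition fails with probability at most $2e^{-d_0/200}$. There are at most $(K_0+1)(N+2M)$ conditions, so $\mathbb P(\mathcal E)\ge7/8$ for large $d_0$.

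*On $\mathcal E$, the simulated answers are the true ones.* Near the query point, $a\circ\zeta^1_{u'}$ and $b\circ\zeta^1_{u'}$ vanish for every unrevealed $u'$. So replacing these vectors by $0$ does not change $U$, $\pi$ or the first sum in $W$ there. By rule 1, it does not change the relevant $f_j$ either. For $W$, there are three cases.

- If rule 2 applies, all flags that enter the last sum in $W$ are revealed.
- If $\mathsf w(t)\le1/4$, then $\pi\le1/4$ locally, so $W$ vanishes locally in both versions.
- If $t>k^\star+2$, the first sum in $W$ vanishes locally, with the same conclusion.

*The last flag is never revealed.* When $k^\star$ increases, it increases by at most $4$, and the clock lies in $[k^\star-1,k^\star+2]$ for the old value of $k^\star$. Reaching $4N$ would thus require at least $N/4$ increases, at clock values $t_1,t_2,\dots$ with $\mathsf w(t_l)>1/4$.

The old values of $k^\star$ are distinct integers. So an interval of length $2r_j$ contains $t_l$ for at most $2r_j+4\le6r_j$ indices $l$. By (5),

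$$\frac N{16}<\sum_l\mathsf w(t_l)\le\sum_{(j,m)\text{ revealed}}6r_jw_j\le\frac{30K_0N}M\le\frac N{16},$$

which is impossible. On $\mathcal E$, the output therefore has $\xi_{4N}\le1/10$, and Lemma 5(iii) applies. ∎

From now on $d_0$, and hence $q$, is fixed. The collection $u$ takes finitely many values, so all later choices can be made uniformly in $u$.

### 5.4. A periodic version

Let $A_\infty=\|x\|^2/2-\delta Q$. For large $R$, let

$$\sigma_R(x)=1-\sigma\big(\log\|x\|/\log R-1\big),\qquad\sigma_R(0)=1.$$

This function equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge R^2$. Its derivatives of order $l=1,2$ are bounded by $C\|x\|^{-l}/\log R$. Define

$$\tilde A_i(x)=A_\infty(x)+\sum_{p\in4R^2\mathbb Z^q}\big[\sigma_R\,(A_i-A_\infty)\big](x-p),\qquad\tilde F=\frac{\|x\|^2}2-\frac1n\sum_i\tilde A_i.$$

The translates have disjoint supports. So a jet of $\tilde A_i$ can be computed from a single jet of $A_i$.

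The function $A_i-A_\infty$ grows at most quadratically, and its gradient at most linearly. Hence $\nabla^2\tilde A_i(x)$ is, up to a uniform error $O(1/\log R)$, a convex combination of $\nabla^2A_\infty$ and a value of $\nabla^2A_i$. Likewise, $\nabla^2\tilde F(x)$ is close to a convex combination of $\delta\nabla^2Q$ and a value of $\delta\nabla^2H$.

On $\{\|x\|\le R\}$, we have $\tilde F=\delta H$. By Lemma 5(i), $\tilde F-\delta Q$ and its gradient are bounded uniformly in $R$. As $Q$ is positive definite, $\tilde F\ge0$ and $\|\nabla\tilde F\|\ge\delta$ on $\{\|x\|\ge R\}$ when $R$ is large. We can therefore fix $R$ so that

$$\tfrac58\mathrm I\preceq\nabla^2\tilde A_i\preceq\big(L_i-\tfrac14\big)\mathrm I,\qquad\|\nabla^2\tilde F\|\le\tfrac14,\qquad\tilde F(0)-\inf\tilde F\le CN,\tag{10}$$

$$\|\nabla H(x)\|>1/8\ \Longrightarrow\ \|\nabla\tilde F(x)\|\ge\delta/8.\tag{11}$$

### 5.5. The latent variable models

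Let $K_1=n+K_0$ and $s=(\nu+1)K_1$. Define $\iota:\mathbb R^q\to\mathbb R^{2q}$ by winding each coordinate around the unit circle with period $4R^2$. Let $\mathcal P$ be the finite-dimensional space of functions $p\circ\iota$, where $p$ is a polynomial of degree at most $s$.

A *mask* is an element $\rho=(\rho_1,\dots,\rho_n)$ of $\mathcal P^n$. Fix a Euclidean norm on $\mathcal P^n$. Let $\mathcal B$ be a closed ball centered at $0$, of positive radius, on which $\|\rho_i\|_{C^2}\le\delta/32$ for all $i$.

Take $\rho\in\mathcal B$ and $\beta\ge1$, and write $A=\tilde A_i+\rho_i$. Then $\mathrm I/2\preceq\nabla^2A\preceq L_i\mathrm I$, so $w\mapsto z=\sqrt\beta\,\nabla A(w)$ is a diffeomorphism of $\mathbb R^q$. Set

$$h_i(z)=c_\beta\,\frac{\exp\big(\beta\{A(w)-\langle w,\nabla A(w)\rangle\}\big)}{\det\nabla^2A(w)}.$$

The expression in braces equals $\min_x\{A(x)-\langle x,z\rangle/\sqrt\beta\}$. The function $A-\|\cdot\|^2/2$ is bounded above. Taking $x=z/\sqrt\beta$ therefore shows that $h_i/\varphi$ is bounded.

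Choose $c_\beta>0$, independent of $i,u,\rho$, such that $h_i\le\varphi/n$. Put $p(i\mid z)=h_i(z)/\varphi(z)$ for $i\in[[n]]$, and give the remaining probability to an extra symbol. With the observations $y_i=i$, this is a Gaussian location model indexed by $(u,\rho)$.

Take $\theta=\sqrt\beta\,x$ and substitute $w=x+v/\sqrt\beta$. Taylor's formula gives

$$\int h_i(z)e^{\langle z,\theta\rangle}\mathrm dz=c_\beta\,e^{\beta A(x)}J_i(x,\rho),$$

$$J_i(x,\rho)=\int\exp\Big(-\int_0^1\tau\,\nabla^2A\big(x+\tau v/\sqrt\beta\big)[v,v]\,\mathrm d\tau\Big)\mathrm dv.$$

The Hessian $\nabla^2A$ is smooth, periodic, and affine in $\rho$. The integrand of $J_i$ lies between $e^{-L_i\|v\|^2/2}$ and $e^{-\|v\|^2/4}$. Each of its derivatives in $(x,\rho)$ is bounded by a polynomial in $\|v\|$ times $e^{-\|v\|^2/4}$, uniformly in $x$, $\rho$ and $\beta$.

Consequently $E_i(\rho)=\beta^{-1}\log J_i(\cdot,\rho)$ is periodic, and

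$$\|E_i(\rho)\|_{C^s}=O(\beta^{-1}),\qquad\|E_i(\rho)-E_i(\rho')\|_{C^s}=O(\beta^{-1})\,\|\rho-\rho'\|.\tag{12}$$

Here and below, the constants in $O(\cdot)$ may depend on everything fixed before $\beta$, but not on the algorithm. We have obtained

$$\mathcal L_i(\sqrt\beta\,x)=\beta\big(\|x\|^2/2-\hat A_i(x)\big)-\log c_\beta,\qquad\hat A_i=\tilde A_i+\rho_i+E_i(\rho).\tag{13}$$

An E step of order $\nu$ is thus equivalent to a query of the $\nu$-jet of $\hat A_i$.

### 5.6. The mask hides the remainder

Although $E_i(\rho)$ is small, its exact values might disclose $u$. We show that they do not when $\rho$ is random.

We use Kergin interpolation [23, 24]. Let $g$ be smooth, let $z_0,\dots,z_l$ be nodes, possibly repeated, and let $\Sigma_j$ be the standard $j$-simplex with its measure of total mass $1/j!$. The polynomial

$$p(z)=\sum_{j=0}^l\int_{\Sigma_j}\nabla^jg\Big(\sum_{k=0}^j\tau_kz_k\Big)[z-z_0,\dots,z-z_{j-1}]\,\mathrm d\tau$$

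has the same $\nu$-jet as $g$ at each node that is repeated at least $\nu+1$ times. By this formula, for nodes in a fixed cube, the coefficients of $p$ are bounded by a constant times the $C^l$ norm of $g$ on the cube. The constant does not depend on the nodes.

A smooth periodic function $g$ can be written as $\check g\circ\iota$, where $g\mapsto\check g$ is linear and bounded for the $C^s$ norms. Indeed, use polar coordinates in each of the $q$ planes, regard $g$ as a function of the angles, and multiply by $\prod_l\sigma(2\varrho_l-1)$, where the $\varrho_l$ are the radii.

Interpolating $\check g$ gives the following. For every list $\mathbf x$ of at most $K_1$ points, there is a linear map $\Pi_{\mathbf x}$ from smooth periodic functions to $\mathcal P$ that preserves the $\nu$-jets at these points. It depends continuously on $\mathbf x$, and its norm from $C^s$ to $\mathcal P$ is bounded uniformly in $\mathbf x$. For the empty list, take $\Pi_\emptyset=0$.

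**Lemma 7** *Fix $u$ and a deterministic algorithm making $K_1$ queries. Let $\rho$ be uniform on $\mathcal B$. Call the run on $(\hat A_i)_i$ real, and the run on $(\tilde A_i+\rho_i)_i$ ideal. The laws of their transcripts are at total variation distance $O(\beta^{-1})$.*

*Proof.* Extend each $E_i$ to $\mathcal P^n$ by composing it with the projection onto $\mathcal B$. Define

$$\Phi_{\mathbf x}(\rho)=\rho+\big(\Pi_{\mathbf x}E_i(\rho)\big)_{i\in[[n]]}.$$

By (12), $\Phi_{\mathbf x}-\mathrm{id}$ has supremum norm and Lipschitz constant $O(\beta^{-1})$. For large $\beta$, $\Phi_{\mathbf x}$ is therefore a bijection, and both it and its inverse are $(1+O(\beta^{-1}))$-Lipschitz.

Let $\mathbf x_k$ be the first $k$ query points of the real run, and put $\rho^{(k)}=\Phi_{\mathbf x_k}(\rho)$. The functions $\tilde A_i+\rho_i^{(k)}$ and $\hat A_i$ have the same jets at $\mathbf x_k$. So the ideal run with mask $\rho^{(k)}$ has the same first $k$ answers, and the same first $k+1$ queries, as the real run. It thus suffices to show that $\rho^{(K_1)}$ is nearly uniform on $\mathcal B$.

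For a mask $\rho'$, define

$$\Xi_k(\rho')=\Phi_{\mathbf x'_{k+1}}\circ\Phi_{\mathbf x'_k}^{-1}(\rho'),$$

where $\mathbf x'_k$ denotes the first $k$ query points of the ideal run with mask $\rho'$. This map is measurable, and $\rho^{(k+1)}=\Xi_k(\rho^{(k)})$.

Partition $\mathcal P^n$ into *fibers* according to the first $k$ answers of the ideal run. Each fiber is an affine subspace on which $\mathbf x'_{k+1}$ is constant. The map $\Xi_k$ preserves the jets at $\mathbf x'_k$, so it sends each fiber into itself. On a fiber it is injective, with a $(1+O(\beta^{-1}))$-Lipschitz inverse.

Lebesgue measure on $\mathcal P^n$ is a mixture of the Lebesgue measures of the fibers. To see this, condition a standard Gaussian mask on the answers, one at a time. Each answer is an affine observation chosen from the previous ones. So the conditional law has density proportional to $e^{-\|\rho'\|^2/2}$ on the fiber. Multiplying by $e^{\|\rho'\|^2/2}$ gives the assertion.

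Applying the Lipschitz bound on each fiber, we get, for every Borel set $S$,

$$\mathrm{Leb}(\Xi_k^{-1}S)\le(1+O(\beta^{-1}))\,\mathrm{Leb}(S).$$

After $K_1$ steps, $\rho^{(K_1)}$ has a density bounded by $(1+O(\beta^{-1}))/\mathrm{Leb}(\mathcal B)$. It also lies within $O(\beta^{-1})$ of $\mathcal B$. Its law is therefore within $O(\beta^{-1})$ of the uniform law on $\mathcal B$ in total variation. ∎

### 5.7. End of the proof

Fix $\beta$ so large that $\|E_i(\rho)\|_{C^2}\le\delta/32$ and the distance in Lemma 7 is at most $1/8$. Then $\|\hat A_i-\tilde A_i\|_{C^2}\le\delta/16$.

By (10) and (13), the map $\bar s_i(\theta)=\sqrt\beta\,\nabla\hat A_i(\theta/\sqrt\beta)$ is $L_i$-Lipschitz, $\|\nabla^2F\|\le1$, and $\Delta\le C\beta N$. So A1 to A3 hold with the required constants. By (11), there is a universal $c_1\in(0,1]$ such that

$$\|\nabla H(x)\|>1/8\ \Longrightarrow\ \|h(\sqrt\beta\,x)\|^2\ge\beta\delta^2/256\ge c_1\Delta/N.\tag{14}$$

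By Lemma 5(iii), this applies at $x=0$. Hence $h(0)\neq0$ and $\Delta>0$, which proves (i).

Set $\epsilon_0=c_1/4$ and $N=\lfloor c_1/(4\epsilon)\rfloor$. Then $c_1/N\ge4\epsilon$ and $c_1/8\le N\epsilon\le1$. By (4),

$$M\ge\mathcal K_{1/N}(\mathbf L)/3\ge(c_1^2/192)\,\mathcal K_\epsilon(\mathbf L).$$

Take $c=c_1^2/(192\cdot1920)$. An algorithm as in (ii) then has expected cost at most $M/1920$. By Markov's inequality, it makes more than $K_0$ paid queries with probability at most $1/4$. Truncate it at $K_0$ paid queries, and pad shorter runs with unused queries. With the initial pass, it now makes exactly $K_1$ queries.

Draw $u$ and $\rho$ independently and uniformly. The ideal run can be simulated with $K_0$ queries to the $A_i$. Indeed, $\rho$ can be included in the seed, and the initial pass of the ideal run does not depend on $u$. By Lemma 6, the ideal output $\hat x=\widehat S/\sqrt\beta$ satisfies $\|\nabla H(\hat x)\|>1/8$ with probability at least $7/8$.

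By Lemma 7, applied for each $u$ and each seed, this probability is at least $3/4$ in the real run. It is at least $1/2$ without the truncation. So it is at least $1/2$ for some fixed $(u,\rho)$, and (14) proves (ii). ∎
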